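\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\cU}{\mathcal U}
\newcommand{\cF}{\mathcal F}
\newcommand{\MF}{\mathcal M_F(\RR)}
\newcommand{\ep}{\epsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{hypothesis}{Hypothesis}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\title{\large\bf A short proof of the stochastic maximum principle\\
for weighted mean-field systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We give a short proof of the maximum principle of Tang and Xiong for a
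controlled system that depends on a weighted law of its state. The setting is
theirs: a scalar Brownian system, a convex control set, bounded rates for the
weight, and bounded continuous derivatives. We make explicit the regularity of
the measure derivatives and of the terminal cost that their proof uses. Comparing
two weights through their ratio puts every estimate in $L^2$, and an exact
formula for the increment of the cost replaces the variational equations. The
proof includes the solvability of the state and adjoint equations.

\bigskip
\noindent\textbf{Keywords.} McKean--Vlasov equation, weighted measure,
stochastic maximum principle.\\
\noindent\textbf{AMS subject classifications.} 93E20, 60H10, 49K45.

\section{Introduction}

The maximum principle of Pontryagin and his collaborators \cite{PBGM} was carried
over to diffusions by Kushner \cite{Ku}, Bismut \cite{Bi} and Bensoussan
\cite{Be}. Peng \cite{Pe} allowed a controlled diffusion coefficient together
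with a nonconvex control set. For a convex control set the usual proof has three
steps. One differentiates the state with respect to the control, inserts the
derivative into the cost, and then eliminates it by duality with a backward
stochastic differential equation (BSDE). Andersson and Djehiche \cite{AD}, Li
\cite{Li}, and Carmona and Delarue \cite{CD} extended this method to mean-field
systems.

When the members of a population have unequal influence, the law of the state is
replaced by a weighted law, as in the particle systems of Kurtz and Xiong
\cite{KX}. Tang and Xiong \cite{TX1} introduced the controlled system
\begin{equation}\label{state}
\left\{\begin{aligned}
dX_t&=b(X_t,\mu_t,u_t)\,dt+\sigma(X_t,\mu_t,u_t)\,dW_t, & X_0&=x_0,\\
dA_t&=A_t\big(\alpha(X_t,\mu_t,u_t)\,dt+\beta(X_t,\mu_t,u_t)\,dW_t\big),
 & A_0&=a_0>0,
\end{aligned}\right.
\end{equation}
where the finite measure $\mu_t$ is defined by
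\begin{equation}\label{mu}
\langle\mu_t,g\rangle=\EE\big(A_t\,g(X_t)\big),\qquad g\in C_b(\RR),
\end{equation}
and they proved a stochastic maximum principle for it. Since $A$ is unbounded,
the coefficients are not Lipschitz in $(X,A)$, and the standard mean-field
theorems do not apply directly. The proof in \cite{TX1} estimates $X$ and $A$ in
different norms, passes between $A$ and $\ln A$, introduces two coupled
variational equations, and shows that the difference quotients of the state
converge to their solution. The extension to jumps in \cite{TX2} follows the same
plan. Xiong and Yang \cite{XY} treat likelihood weights that may vanish, again
through first-order variations of the state and the weight.

In this paper we prove the theorem of \cite{TX1}, under the bounded smoothness
assumptions stated in Hypothesis \ref{hyp}, without differentiating the state.
There are two points.

First, we measure a perturbation of the weight by its relative error
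$N=\bar A/A-1$, and we use the dual variable $Ap$ in place of the adjoint process
$p$. Because $\alpha$ and $\beta$ are bounded, the equations for $N$ and $Ap$
satisfy ordinary Lipschitz estimates in $L^2$. One contraction then gives
existence, uniqueness and stability of the state, and another solves the adjoint
equations. Mixed norms and higher moments are not needed. The solvability of the
adjoint equations is part of the theorem, but it is not proved in \cite{TX1}, and
in \cite{TX2} it is left to the reader with a reference.

Second, we pair the adjoint processes with the actual difference of two states.
One application of the product rule writes the increment of the cost in terms of
Taylor remainders. Apart from the main term, each is a factor of size $O(\ep)$ in
$L^2$ times a factor that tends to zero by dominated convergence. The variational
equations, their solvability and the convergence of the difference quotients thus
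drop out of the proof.

The underlying devices are not new. Increment formulas go back to Rozonoer
\cite{Ro}. In stochastic control they are the usual route to sufficient conditions
\cite[Chapter 3]{YZ}, and they are used to study successive approximations
\cite{KSS}. Contraction in exponentially weighted norms, and multiplication of a
linear BSDE by a stochastic exponential, are standard \cite{EPQ}. Backhoff and
Silva \cite{BS} also identify an It\^o process with its pair of coefficients. The
infinitesimal form of $N$, namely the variation of $\ln A$, appears in
\cite{TX1}. Our contribution is to use the exact ratio and its dual variable
throughout, so that these elementary tools suffice for the weighted system.

The paper is organized as follows. Section 2 states the problem and the results.
Section 3, which is not needed for the proofs, gives two examples concerning the
hypothesis. Section 4 treats the state equation, and Section 5 proves the maximum
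principle.

\section{Stochastic maximum principle}

As in \cite{TX1}, the state, the control and the Brownian motion $W$ are
one-dimensional. Let $(\cF_t)_{t\le T}$ be the augmented filtration of $W$. We
write $L^2_{\mathbb F}$ for the progressively measurable processes, of any finite
dimension, that are square integrable for $dt\otimes d\PP$. On this space we use
the equivalent norms
\[
\|\xi\|_\gamma^2=\EE\int_0^Te^{\gamma t}|\xi_t|^2dt,\qquad\gamma\in\RR .
\]
Let $\HH$ be the space of $\RR^4$-valued processes in $L^2_{\mathbb F}$. The
control set $U\subset\RR$ is convex with nonempty interior, and $\cU$ is the set
of $U$-valued processes in $L^2_{\mathbb F}$. A control is \emph{optimal} if it
minimizes
\[
J(u)=\EE\Big(\int_0^Tf(X_t,A_t,\mu_t,u_t)\,dt+\Phi(X_T,A_T)\Big)
\]
over $\cU$. The space $\MF$ of finite measures carries the metric
\[
\rho(\mu,\nu)=\sup\{|\langle\mu-\nu,g\rangle|:\ |g|\le1,\ \mathrm{Lip}(g)\le1\}.
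\]

\begin{definition}
A function $\varphi$ on $\MF$ has derivative $\varphi_\mu(\mu;\cdot)\in C_b(\RR)$
at $\mu$ if, for each finite signed measure $\nu$,
\[
\varphi(\mu+\ep\nu)-\varphi(\mu)=\ep\langle\nu,\varphi_\mu(\mu;\cdot)\rangle+o(\ep)
\]
as $\ep\to0$ with $\mu+\ep\nu\in\MF$. We write
$\varphi_{\mu,1}(\mu;y)=\partial_y\varphi_\mu(\mu;y)$.
\end{definition}

\begin{hypothesis}\label{hyp}
\begin{enumerate}
\item[(1)] For $\varphi=b,\sigma,\alpha,\beta,f$, the derivatives
$\varphi_x,\varphi_u,\varphi_\mu,\varphi_{\mu,1}$, and also $f_a$, exist and are
bounded and jointly continuous.
\item[(2)] $|\alpha|\le M$ and $|\beta|\le M$ for some constant $M$.
\item[(3)] $\Phi$ is differentiable, with bounded partial derivatives.
\end{enumerate}
\end{hypothesis}

\begin{remark}\label{reading}
This is Hypothesis 2.1 of \cite{TX1}, with three requirements written out that
are used there but not listed. The condition on $\varphi_{\mu,1}$ is imposed also
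on $f$, since $f_{\mu,1}$ occurs in the adjoint equation. The continuity of
$\varphi_{\mu,1}$ is used in the proof of \cite[Lemma 5.2]{TX1}. The
differentiability of $\Phi$ is used there to differentiate $J$. Section 3 shows
that the theorem is false if either of the last two is omitted.
\end{remark}

Integration along segments shows that all the coefficients are Lipschitz, with
the metric $\rho$ in the measure variable. Below, $K$ denotes a constant that may
change from line to line.

\begin{theorem}\label{wp}
Under Hypothesis \ref{hyp}, for each $u\in\cU$ the system
\eqref{state}--\eqref{mu} has a unique solution with
$\EE\sup_{t\le T}|X_t|^2<\infty$. It satisfies $A>0$ and $\sup_t\EE A_t^2\le K$.
If $(\bar X,\bar A,\bar\mu)$ corresponds to $\bar u\in\cU$, then for all $t\le T$
\begin{equation}\label{stab}
\EE|\bar X_t-X_t|^2+\EE|\bar A_t/A_t-1|^2+\rho(\bar\mu_t,\mu_t)^2
\le K\|\bar u-u\|_0^2 .
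\end{equation}
\end{theorem}

Put $c=(b,\sigma,\alpha,\beta)$, $\theta_t=(X_t,\mu_t,u_t)$ and
$\kappa_t=(X_t,A_t,\mu_t,u_t)$. The Hamiltonian is
\[
H(x,a,\mu,u,P,Q,p,q)=(P,Q,ap,aq)\cdot c(x,\mu,u)-f(x,a,\mu,u).
\]
We omit its last four arguments when they are $(P_t,Q_t,p_t,q_t)$. The adjoint
equations are
\begin{equation}\label{adj}
\left\{\begin{aligned}
dP_t&=-\big(H_x(\kappa_t)+A_th_t'(X_t)\big)dt+Q_t\,dW_t, & P_T&=-\Phi_x(X_T,A_T),\\
dp_t&=-\big(H_a(\kappa_t)+h_t(X_t)\big)dt+q_t\,dW_t, & p_T&=-\Phi_a(X_T,A_T),
\end{aligned}\right.
\end{equation}
where $h_t$ is the deterministic function
\begin{equation}\label{h}
h_t(y)=\EE H_\mu(\kappa_t;y)
=\EE\big(\lambda_t\cdot c_\mu(\theta_t;y)-f_\mu(\kappa_t;y)\big),
\qquad \lambda=(P,Q,Ap,Aq).
\end{equation}
These are equations (2.3)--(2.4) of \cite{TX1}, where the expectation in
\eqref{h} is written with an independent copy.

\begin{theorem}[Stochastic maximum principle]\label{smp}
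Assume Hypothesis \ref{hyp}, and let $u$ be an optimal control. Then \eqref{adj}
has a unique adapted solution $(P,Q),(p,q)$ with $\lambda\in\HH$, and
$dt\otimes d\PP$-almost everywhere
\begin{equation}\label{vi}
H_u(\kappa_t)\,(w-u_t)\le0\qquad\text{for all }w\in U.
\end{equation}
In particular, if $U$ is open, then
\[
H_u(X_t,A_t,\mu_t,u_t,P_t,Q_t,p_t,q_t)=0\qquad dt\otimes d\PP\text{-a.e.}
\]
\end{theorem}

The last assertion is \cite[Theorem 2.2]{TX1}, where $U$ is a convex domain. If
$U$ contains an endpoint, only \eqref{vi} can be expected there.

\section{Two examples}

We justify the last sentence of Remark \ref{reading}. Let $\chi$ be smooth,
compactly supported and equal to $1$ on $[-1,1]$. Put
\[
k(y,z)=\chi(y)\chi(z)\,\frac{yz(y+z)}{y^2+z^2},\qquad k(0,0)=0 .
\]
This function is symmetric, bounded and continuous, and its partial derivatives
exist everywhere and are bounded. Also $k(y,0)=0$, and $k(y,y)=y$ for $|y|\le1$.

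In both examples $T=1$, $x_0=0$, $a_0=1$, $U=(-\frac12,\frac12)$, $\alpha=u$ and
$\sigma=\beta=0$, so that $\frac12\le A_t\le2$. In both, $J$ vanishes identically.
Hence $u\equiv0$ is optimal, with $X=0$, $A=1$ and $\mu_t=\delta_0$.

\begin{example}
Let $\psi$ be smooth and compactly supported, with $\psi(m)=m^{-2}$ on
$[\frac12,2]$. Take
\[
b=\mu(\RR)-1,\qquad
f=\psi(\mu(\RR))\iint k(y,z)\,\mu(dy)\mu(dz)-x,\qquad\Phi=0 .
\]
Hypothesis \ref{hyp} holds except for the continuity of $f_{\mu,1}$. For every
control, $X_t$ is deterministic, $|X_t|\le1$ and
$\mu_t=(\EE A_t)\delta_{X_t}$, so $f(\kappa_t)=0$. At $u\equiv0$ we have
$f_\mu=0$ and $f_x=-1$. The square-integrable solution of \eqref{adj} is
$P_t=1-t$, $p_t=(1-t)^2/2$, $Q=q=0$. Thus $H_u=p_t\ne0$ for $t<1$.
\end{example}

\begin{example}
Let $\ell$ be smooth and compactly supported, with $\ell(a)=\ln a$ on
$[\frac12,2]$. Take $b=u$, $f=0$ and $\Phi(x,a)=k(x,\ell(a))-x$. Then $\Phi$ has
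bounded partial derivatives but is not differentiable at $(0,1)$. For every
control $X=\ln A$, so $\Phi(X_1,A_1)=0$. At $u\equiv0$ we find $P=1$ and
$p=Q=q=0$, and hence $H_u=1$.
\end{example}

\section{The proof of existence, uniqueness and stability}

Let $\HH_M$ be the closed set of $\xi\in\HH$ with $|\xi^3|,|\xi^4|\le M$. For
$\xi\in\HH_M$ define $X$ and $A$ by
\[
dX_t=\xi_t^1dt+\xi_t^2dW_t,\qquad dA_t=A_t(\xi_t^3dt+\xi_t^4dW_t),\qquad
(X_0,A_0)=(x_0,a_0),
\]
and define $\mu_t$ by \eqref{mu}. The process $A$ is a stochastic exponential with
bounded coefficients, so $A>0$ and $\EE A_t^2\le a_0^2e^{(2M+M^2)T}$.

\begin{lemma}\label{ratio}
Let $\xi,\bar\xi\in\HH_M$, and put $\eta=\bar\xi-\xi$ and
\[
Z=(Y,N)=(\bar X-X,\ \bar A/A-1).
\]
Then $Z$ is an It\^o process with coefficients in $L^2_{\mathbb F}$, and
\begin{equation}\label{key}
\EE|Z_t|^2+\rho(\bar\mu_t,\mu_t)^2\le K\int_0^t\EE|\eta_s|^2ds .
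\end{equation}
\end{lemma}

\begin{proof}
We have $Z_0=0$, and It\^o's formula gives
\[
dY_t=\eta_t^1dt+\eta_t^2dW_t,\qquad
dN_t=(1+N_t)\big((\eta_t^3-\xi_t^4\eta_t^4)\,dt+\eta_t^4dW_t\big).
\]
The second equation is linear with bounded coefficients, so
$\sup_t\EE N_t^2<\infty$. Since
\[
|(1+N)\eta^i|\le|\eta^i|+2M|N|,\qquad i=3,4,
\]
both coefficients of $Z$ are bounded by $K(|\eta|+|Z|)$. Hence
$\EE|Z_t|^2\le K\int_0^t\EE(|\eta_s|^2+|Z_s|^2)ds$, and Gronwall's inequality
gives the bound for $Z$. Next, for bounded measurable $g$,
\begin{equation}\label{dmu}
\langle\bar\mu_t-\mu_t,g\rangle
=\EE\Big(A_t\big[g(\bar X_t)-g(X_t)+N_t\,g(\bar X_t)\big]\Big).
\end{equation}
Therefore
$\rho(\bar\mu_t,\mu_t)\le\EE\big(A_t(|Y_t|+|N_t|)\big)\le K(\EE|Z_t|^2)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{wp}]
For $\xi\in\HH_M$ put $F^u(\xi)_t=c(X_t,\mu_t,u_t)$. As $c$ is Lipschitz and
$t\mapsto\mu_t$ is continuous, $F^u$ maps $\HH_M$ into itself. Its fixed points
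correspond exactly to the solutions of \eqref{state}--\eqref{mu}. By \eqref{key}
and Fubini's theorem, for $\gamma>0$,
\[
\|F^{\bar u}(\bar\xi)-F^u(\xi)\|_{-\gamma}^2
\le\frac K\gamma\|\bar\xi-\xi\|_{-\gamma}^2+K\|\bar u-u\|_{-\gamma}^2,
\]
with $K$ independent of $\gamma$. Take $\gamma=2K$. The case $\bar u=u$ shows that
$F^u$ is a contraction, which gives existence and uniqueness. Applied to the fixed
points of $F^u$ and $F^{\bar u}$, the same inequality gives
$\|\bar\xi-\xi\|_{-\gamma}^2\le2K\|\bar u-u\|_{-\gamma}^2$. Now \eqref{stab}
follows from \eqref{key}.
\end{proof}

\section{The proof of the stochastic maximum principle}

Fix $u\in\cU$ with its state $(X,A,\mu)$, and put
\[
\zeta=\big(\Phi_x(X_T,A_T),\ A_T\Phi_a(X_T,A_T)\big)\in L^2(\Omega).
\]
We use the following standard fact. If two It\^o processes have constant initial
values and coefficients in $L^2_{\mathbb F}$, then the drift of their product is
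integrable and its stochastic integral has mean zero. This follows from the Doob
and Burkholder--Davis--Gundy inequalities.

\begin{lemma}\label{adjlem}
Equation \eqref{adj} has a unique solution with $\lambda\in\HH$. Moreover,
$\Pi=(P,Ap)$ is an It\^o process with coefficients in $L^2_{\mathbb F}$.
\end{lemma}

\begin{proof}
Since $A>0$, the product rule shows that \eqref{adj} is equivalent to the equation
\begin{equation}\label{Pi}
d\Pi_t=-D_t(\lambda)\,dt+\Gamma_t\,dW_t,\qquad\Pi_T=-\zeta,
\end{equation}
for $\Pi=(P,Ap)$ and $\Gamma=(Q,\,Aq+\beta(\theta)Ap)$, where
\[
D_t(\lambda)=\Big(\lambda_t\cdot c_x(\theta_t)-f_x(\kappa_t)+A_th_t'(X_t),\ \
A_t\big(h_t(X_t)-f_a(\kappa_t)\big)\Big).
\]
The last expression in \eqref{h} defines $h$, and hence $D(\lambda)$, for every
$\lambda\in\HH$. Below, $\delta$ denotes the difference of the quantities
belonging to two such processes. Hypothesis \ref{hyp} gives
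$|\delta h_t|+|\delta h_t'|\le K\EE|\delta\lambda_t|$. This bound is
deterministic and $\EE A_t^2\le K$, so
\begin{equation}\label{DLip}
\EE|\delta D_t|^2\le K\EE|\delta\lambda_t|^2 .
\end{equation}
Also $|D_t(0)|\le K(1+A_t)$, so $D(\lambda)\in L^2_{\mathbb F}$.

Given $\lambda\in\HH$, put
$\Pi_t=\EE\big(-\zeta+\int_t^TD_s(\lambda)ds\,\big|\,\cF_t\big)$. By martingale
representation, this yields the unique solution
$(\Pi,\Gamma)\in L^2_{\mathbb F}$ of \eqref{Pi} for this $\lambda$. Define
\[
\Psi(\lambda)=\big(\Pi^1,\ \Gamma^1,\ \Pi^2,\ \Gamma^2-\beta(\theta)\Pi^2\big)\in\HH .
\]
The solutions we seek correspond exactly to the fixed points of $\Psi$. It\^o's
formula for $e^{\gamma t}|\delta\Pi_t|^2$, with $\delta\Pi_T=0$, gives
\[
\gamma\|\delta\Pi\|_\gamma^2+\|\delta\Gamma\|_\gamma^2
\le2\|\delta\Pi\|_\gamma\|\delta D\|_\gamma
\le\frac\gamma2\|\delta\Pi\|_\gamma^2+\frac2\gamma\|\delta D\|_\gamma^2 .
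\]
For $\gamma\ge2$, this and \eqref{DLip} imply
$\|\delta\Psi\|_\gamma^2\le(K/\gamma)\|\delta\lambda\|_\gamma^2$, with $K$
independent of $\gamma$. So $\Psi$ is a contraction for large $\gamma$.
\end{proof}

Now let $\bar u\in\cU$ be another control, and let $Z=(Y,N)$ be as in Lemma
\ref{ratio}. We write $\Delta$ for the value along $\bar u$ minus the value along
$u$, always with the adjoint processes of $u$. Thus $\Delta A=AN$ and
$\Delta H=H(\bar\kappa_t)-H(\kappa_t)$. Put
\[
G_t=\Big(H_x(\kappa_t)+A_th_t'(X_t),\ \ A_t\big(H_a(\kappa_t)+h_t(X_t)\big)\Big).
\]

\begin{lemma}\label{incr}
For every $\bar u\in\cU$,
\begin{equation}\label{inc}
J(\bar u)-J(u)=\EE\big(\Delta\Phi-\zeta\cdot Z_T\big)
-\EE\int_0^T\big(\Delta H-G_t\cdot Z_t\big)dt .
\end{equation}
\end{lemma}

\begin{proof}
Consider the process $PY+p\,\Delta A=\Pi\cdot Z$. By \eqref{state} and
\eqref{adj}, its drift is
\[
P\Delta b+Q\Delta\sigma+p\,\Delta(A\alpha)+q\,\Delta(A\beta)-G\cdot Z
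=\Delta H+\Delta f-G\cdot Z .
\]
By Lemmas \ref{ratio} and \ref{adjlem}, its stochastic integral has mean zero. It
starts at $0$ and ends at $-\zeta\cdot Z_T$, so
\[
-\EE(\zeta\cdot Z_T)=\EE\int_0^T(\Delta H+\Delta f-G_t\cdot Z_t)\,dt .
\]
Substitute this into $J(\bar u)-J(u)=\EE\Delta\Phi+\EE\int_0^T\Delta f\,dt$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{smp}]
Let $u$ be optimal, and let $u+v\in\cU$. We apply Lemma \ref{incr} to
$\bar u=u+\ep v$, where $\ep=2^{-n}$ and $n\to\infty$. By \eqref{stab},
\begin{equation}\label{small}
\sup_{t\le T}\big(\EE|Z_t|^2+\rho(\bar\mu_t,\mu_t)^2\big)\le K\ep^2 .
\end{equation}
These bounds are summable in $n$. Hence, for each $t$, almost surely $Z_t\to0$ and
$\bar\kappa_t\to\kappa_t$.

\emph{The terminal term.} Since $\Phi$ is Lipschitz and differentiable,
\[
|\Delta\Phi-\zeta\cdot Z_T|=r_\ep\,|(Y_T,A_TN_T)|\le r_\ep(1+A_T)|Z_T|,
\]
where $0\le r_\ep\le K$ and $r_\ep\to0$ almost surely. By dominated convergence,
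$r_\ep(1+A_T)\to0$ in $L^2$. The Cauchy--Schwarz inequality and \eqref{small} show
that the first term on the right of \eqref{inc} is $o(\ep)$.

\emph{The running term.} We omit the index $t$. Pass from $\kappa$ to $\bar\kappa$
along two segments, first moving $(x,\mu,u)$ with $a=A$ fixed, and then moving
$a$. This gives
\[
\Delta H=H_x^\ep\,Y+\langle\Delta\mu,H_\mu^\ep\rangle+\ep H_u^\ep\,v+H_a^\ep\,AN,
\]
where
\begin{align*}
H_i^\ep&=\int_0^1H_i(X+sY,\,A,\,\mu+s\Delta\mu,\,u+s\ep v)\,ds,\qquad i=x,\mu,u,\\
H_a^\ep&=\int_0^1H_a(\bar X,\,A+s\Delta A,\,\bar\mu,\,\bar u)\,ds .
\end{align*}
Put $h^\ep(y)=\EE H_\mu^\ep(y)$. The measure $\Delta\mu$ is deterministic, so
$\EE\langle\Delta\mu,H_\mu^\ep\rangle=\langle\Delta\mu,h^\ep\rangle$. Applying
\eqref{dmu} with $g=h^\ep$, we obtain, for almost every $t$,
\begin{equation}\label{EH}
\EE\Delta H=\EE\big(G^\ep\cdot Z+\ep H_u^\ep\,v\big),
\end{equation}
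where
\[
G^\ep=\Big(H_x^\ep+A\int_0^1(h^\ep)'(X+sY)\,ds,\ \
A\big(H_a^\ep+h^\ep(\bar X)\big)\Big).
\]

On the first segment $a=A$, so $H_x,H_u,H_\mu,H_{\mu,1}$ are bounded there by
$K(1+|\lambda|)$. Also $H_a=p\alpha+q\beta-f_a$, so $A|H_a|\le K(|\lambda|+A)$
everywhere. Therefore
\begin{equation}\label{dom}
|G^\ep|+|H_u^\ep|\le K\big(1+|\lambda|+A(1+\EE|\lambda|)\big).
\end{equation}
The right side does not depend on $\ep$, and it belongs to $L^2_{\mathbb F}$.

Fix $t$ with $\EE|\lambda_t|<\infty$. By continuity of the derivatives and
dominated convergence, $h^\ep(y_\ep)\to h(y)$ and $(h^\ep)'(y_\ep)\to h'(y)$
whenever $y_\ep\to y$ in $\RR$. It follows that $G^\ep\to G$ and
$H_u^\ep\to H_u(\kappa)$ almost everywhere. By \eqref{dom}, both converge in
$L^2_{\mathbb F}$.

\emph{Conclusion.} Optimality, \eqref{inc} and \eqref{EH} give
\[
0\le\frac{J(u+\ep v)-J(u)}{\ep}
=o(1)-\EE\int_0^T(G_t^\ep-G_t)\cdot\frac{Z_t}{\ep}\,dt-\EE\int_0^TH_u^\ep\,v_t\,dt .
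\]
By \eqref{small}, $Z/\ep$ is bounded in $L^2_{\mathbb F}$, so the first integral
tends to zero. Hence
\[
\EE\int_0^TH_u(\kappa_t)\,v_t\,dt\le0\qquad\text{whenever }u+v\in\cU .
\]
For a rational $w\in U$, take $v=(w-u)\mathbf 1_S$ with
$S=\{H_u(\kappa)(w-u)>0\}$. This shows that $S$ is a null set. The rationals are
dense in $U$, so \eqref{vi} follows. If $U$ is open, $w$ can be taken on either
side of $u_t$, and therefore $H_u(\kappa_t)=0$.
\end{proof}

\begin{remark}
The pair $(p,q)$ itself also lies in the usual solution space. Indeed,
$\EE(A_s\,|\,\cF_t)\le e^{MT}A_t$ for $s\ge t$, and
$\int_0^T\sup_y|h_s(y)|\,ds<\infty$. The formula for $\Pi^2=Ap$ as a conditional
expectation therefore shows that $p$ is bounded. It\^o's formula for $p^2$, with
localization, then gives $q\in L^2_{\mathbb F}$.
\end{remark}

\end{document}
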